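\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newenvironment{proof}[1][Proof]
{\par\noindent{\bf #1:} }{\hspace*{\fill}\nolinebreak{$\Box$}\bigskip\par}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\ol}{\bar{\ell}}
\newcommand{\cp}{\operatorname{cap}}

\begin{document}
\title{\textbf{On a Hypergraph Edge Coloring Problem\\ Equivalent to Exact Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be a hypergraph on jobs and on machines split into two groups, in which every edge joins a job either to one machine or to a whole group. Kis, de Werra and Kubiak conjectured that $\chi'(H)=\lceil\chi'_f(H)\rceil$, and Kubiak gave a proof in 2020. We show that the conjecture is false: there is an $H$ with $\chi'_f(H)=5$ and $\chi'(H)=6$. We then ask how hard it is to tell whether the equality holds for a given $H$. We prove that this problem is equivalent, under polynomial-time Turing reductions, to Exact Matching in bipartite graphs. We also prove that the conjecture fails by at most one hyperedge: all of $H$, except possibly one copy of one hyperedge, can be colored with $\lceil\chi'_f(H)\rceil$ colors in deterministic polynomial time.
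\end{abstract}

\section{The question}

Let $\J$ be a set of $n\ge1$ jobs, and let $\M$ be a set of $m$ machines partitioned into two non-empty groups $\G_1$ and $\G_2$. The hypergraph $H$ on $\M\cup\J$ has $b_{jh}$ copies of the edge $\{j,h\}$ and $a_{j\ell}$ copies of the hyperedge $\{j\}\cup\G_\ell$, for $j\in\J$, $h\in\M$ and $\ell=1,2$. All hypergraphs in this paper have this form. The multiplicities are non-negative integers written in binary, and $tH$ is $H$ with all multiplicities multiplied by $t$. We write $\chi'(H)$ for the edge chromatic number and $\chi'_f(H)$ for its fractional version. We put $\Delta_\ell=\sum_j a_{j\ell}$ and $\ol=3-\ell$.

The colors of an edge coloring with $T$ colors fall into four parts. A color is in part (a) if it is used by a hyperedge on $\G_1$ but by none on $\G_2$, in (c) in the opposite case, in (b) if it is used by hyperedges on both groups, and in (d) otherwise. If (b) has $r$ colors and (d) has $w$ colors, then (a) has $\Delta_1-r$ and (c) has $\Delta_2-r$. Let $x_{j\ell}$ count the copies of $\{j\}\cup\G_\ell$ in (b), and let $y_{jh}$ count the copies of $\{j,h\}$ in (d). Put
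\[
b(h)=\sum_j b_{jh},\qquad y(h)=\sum_j y_{jh},\qquad y(j)=\sum_h y_{jh},\qquad
z_{j\ell}=\sum_{h\in\G_{\ol}}(b_{jh}-y_{jh}).
\]
These numbers satisfy the following system $S(T)$ of de Werra, Kis and Kubiak \cite{DWKK,KDWK}, where $j\in\J$ and $\ell=1,2$.
\begin{align}
w-r&=T-\Delta_1-\Delta_2 \label{s1}\\
b(h)-(\Delta_{\ol}-r)\le y(h)&\le w && h\in\G_\ell \label{s2}\\
y(j)&\le w \label{s3}\\
0\le y_{jh}&\le b_{jh} && h\in\M \label{s4}\\
\textstyle\sum_j x_{j\ell}&=r \label{s5}\\
x_{j1}+x_{j2}&\le r \label{s6}\\
0\le x_{j\ell}&\le a_{j\ell} \label{s7}\\
z_{j\ell}+a_{j\ell}-x_{j\ell}&\le\Delta_\ell-r \label{s8}
\end{align}

Kis, de Werra and Kubiak \cite{KDWK} conjectured that $\chi'(H)=\lceil\chi'_f(H)\rceil$ for every $H$, and this equality is the main result of Kubiak \cite{K}. Our starting point is that it does not hold.

\begin{theorem}\label{false}
There is an $H$ with $\chi'_f(H)=5$ and $\chi'(H)=6$, whereas $\chi'(H)=\lceil\chi'_f(H)\rceil$ whenever $\chi'_f(H)\le4$. Moreover, for each integer $q\ge2$ there is an $H$ with integral $\chi'_f(H)$ such that, for every positive integer $t$,
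\[
\chi'(tH)=\begin{cases}\chi'_f(tH)&\text{if $q$ divides $t$,}\\ \chi'_f(tH)+1&\text{otherwise.}\end{cases}
\]
\end{theorem}

This raises a question that the conjecture had left no room for. \emph{What problem must be solved to decide whether $\lceil\chi'_f(H)\rceil$ colors suffice, and how much of $H$ can they fail to color?}

In \emph{bipartite Exact Matching} \cite{PY} one is given a bipartite graph with red and blue edges and an integer, and one asks for a perfect matching with exactly that many red edges. The next two theorems answer the two halves of the question.

\begin{theorem}\label{equiv}
Deciding whether $\chi'(H)=\lceil\chi'_f(H)\rceil$ is equivalent to bipartite Exact Matching under deterministic polynomial-time Turing reductions. The reduction from Exact Matching needs only one hypergraph, with integral $\chi'_f(H)$ and polynomially bounded multiplicities. The reduction to Exact Matching allows binary multiplicities and also finds an optimal coloring. The decision problem is in RP, and it is in P if and only if bipartite Exact Matching is.
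\end{theorem}

\begin{theorem}\label{one}
For every $H$ one can find in deterministic polynomial time a coloring with $\lceil\chi'_f(H)\rceil$ colors of all edges and hyperedges of $H$, except for at most one copy of one hyperedge. In particular $\chi'(H)\le\lceil\chi'_f(H)\rceil+1$.
\end{theorem}

By Theorem \ref{false} the exception in Theorem \ref{one} cannot be removed. The algorithms output a coloring as a list of matchings with integer multiplicities.

These hypergraphs model university timetables, with teachers as jobs and classes as machines \cite{ADW,DWAD}. They also model preemptive open shops with multiprocessor operations \cite{DWKK,KDWK}. In the first setting Theorem \ref{one} says that all lectures but one fit into $\lceil\chi'_f(H)\rceil$ periods. In the second, Theorem \ref{false} says that no fixed grid of preemption times is fine enough to reach the preemptive optimum, even when that optimum is an integer.

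De Werra, Asratian and Durand \cite{DWAD} showed that the problem with three groups is NP-complete. They solved the two-group case in which no job has both edges and hyperedges. For two groups in general, the bound $\chi'(H)\le\lceil\chi'_f(H)\rceil+1$ and a polynomial algorithm were stated in \cite{KDWK}. We have not examined that algorithm, but by Theorem \ref{equiv} any such algorithm also solves bipartite Exact Matching. The latter is in RP \cite{MVV}, and its derandomization has been a long-standing problem. A recent preprint of Du \cite{Du} announces a deterministic polynomial algorithm for it. We do not rely on that preprint; if it is correct, Theorem \ref{equiv} puts our problem in P.

Two ideas below come from \cite{K}: fixing the number of colors and minimizing $r$, and eliminating $\mathbf x$ to obtain a network. Section \ref{proj} identifies the step of \cite{K} that fails. We assume none of the theorems of \cite{KDWK} or \cite{K}.

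\section{Preliminaries}

We recall the argument for the following lemma from \cite{DWKK}.

\begin{lemma}\label{sys}
For an integer $T$, we have $\chi'(H)\le T$ if and only if $S(T)$ has an integral solution, and $\chi'_f(H)\le T$ if and only if $S(T)$ has a real solution. An integral solution gives a coloring in polynomial time.
\end{lemma}

\begin{proof}
A coloring, integral or fractional, gives a solution by counting. Conversely, an integral solution splits $H$ into four parts. Each part becomes a bipartite multigraph when the groups used by its hyperedges are contracted to single vertices. The constraints say that the maximum degrees in (a), (b), (c), (d) are at most $\Delta_1-r$, $r$, $\Delta_2-r$, $w$, and these numbers add up to $T$. K\H{o}nig's edge coloring theorem colors each part, in polynomial time by \cite{GS}. The fractional case follows by scaling a rational solution.
\end{proof}

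In particular, $\chi'_f(H)$ can be computed by linear programming. We write $\alpha^+=\max\{0,\alpha\}$, and $\varphi(A)=\sum_{e\in A}\varphi(e)$ for a vector $\varphi$ and a set $A$ of coordinates. Standard facts on flows, total unimodularity and linear programming can be found in \cite{Sch}.

The proofs are arranged as follows. Section \ref{enc} encodes exact matchings in hypergraphs; it alone suffices to refute the conjecture. Sections \ref{proj} and \ref{net} turn $S(T)$ into a flow problem with a parameter $w$ and two budgets. Section \ref{small} proves that the smallest feasible $w$ is an integer. Section \ref{round} rounds a flow at an integral $w$, and Section \ref{toEM} reduces the search for an integral solution to Exact Matching. Section \ref{end} assembles the three theorems.

\section{Hypergraphs that encode exact matchings}\label{enc}

Let $\Gamma$ be a bipartite graph without isolated vertices, with sides $U$ and $V$ of size $2k\ge2$. Let its edge set $F$ be partitioned into the red edges $F_1$ and the blue edges $F_2$. A \emph{balanced $t$-factor} is a real vector $g\ge0$ on $F$ that sums to $t$ at every vertex and has $g(F_1)=g(F_2)=tk$. An integral balanced $1$-factor is thus a perfect matching with exactly $k$ red edges.

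Fix an integer $N\ge1$ such that $N\ge|F_\ell|-k$ for $\ell=1,2$, and $N\ge\deg(p)-1$ for every vertex $p$. Put
\[
L=N+2k,\qquad T=2N+3k .
\]
We define a hypergraph $H_\Gamma$. Let $F'=\{e':e\in F\}$ be a copy of $F$, and let $o$ and $s$ be two new elements. The groups of machines are
\[
\G_1=\{o\}\cup U\cup F',\qquad \G_2=\{s\}\cup F\cup V .
\]
There is a job $\hat h$ for every machine $h\ne o$, and one more job $j_0$. The non-zero multiplicities $b_{jh}$ are given below. The last column is used in the proof.

\begin{center}
\begin{tabular}{l|l|l|l}
machine $h$ & job $j$ & $b_{jh}$ & $y_{jh}$\\ \hline
$o$ & $\hat s$ & $L$ & $2k$\\ \hline
$s$ & $\hat s$ & $N$ & $0$\\
 & $\hat u$, for each $u\in U$ & $1$ & $1$\\ \hline
$u\in U$ & $\hat u$ & $L-\deg(u)$ & $2k-1$\\
 & $\hat e$, for each edge $e$ at $u$ & $1$ & $g_e$\\ \hline
$e\in F$ & $\hat e$ & $L-1$ & $2k-g_e$\\
 & $\widehat{e'}$ & $1$ & $g_e$\\ \hline
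$e'\in F'$ & $\widehat{e'}$ & $L-1$ & $2k-g_e$\\
 & $\hat v$, for the end $v\in V$ of $e$ & $1$ & $g_e$\\ \hline
$v\in V$ & $\hat v$ & $L-1$ & $2k-1$
\end{tabular}
\end{center}

For each red $e$ the job $\hat e$ has one hyperedge on $\G_1$. For each blue $e$ the job $\widehat{e'}$ has one hyperedge on $\G_2$. The job $j_0$ has $N+k-|F_\ell|$ hyperedges on $\G_\ell$ for $\ell=1,2$. There are no other hyperedges, so $\Delta_1=\Delta_2=N+k$. The machines in $V$ have degree $T-1$ and all other machines have degree $T$. Hence $\chi'_f(H_\Gamma)\ge T$.

\begin{lemma}\label{gadget}
If $\Gamma$ has a balanced $1$-factor, then $\chi'_f(H_\Gamma)=T$. For a positive integer $t$, we have $\chi'(tH_\Gamma)=tT$ if and only if $\Gamma$ has an integral balanced $t$-factor.
\end{lemma}

\begin{proof}
Let $g$ be a balanced $1$-factor. Take $r=k$, $w=2k$, and $\mathbf y$ from the table. Take $x_{\hat e1}=g_e$ for red $e$ and $x_{\widehat{e'}2}=g_e$ for blue $e$, and let all other $x_{j\ell}$ be zero. Then $\Delta_\ell-r=N$, and (\ref{s1}) holds.

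We have $y(h)=2k$ for $h\notin V$, $y(h)=2k-1$ for $h\in V$, and $y(j)=2k$ for $j\neq j_0$. This gives (\ref{s2}) and (\ref{s3}). The constraints (\ref{s4})--(\ref{s7}) follow from $0\le g_e\le1\le k$, from $g(F_\ell)=k$ and from the choice of $N$. The left hand side of (\ref{s8}) is bounded above as follows.
\[
\begin{array}{c|cccccc}
j&\hat s&\hat u&\hat e&\widehat{e'}&\hat v&j_0\\ \hline
\ell=1&N&0&N&1-g_e&N&N+k-|F_1|\\
\ell=2&N&N+1-\deg(u)&1-g_e&N&\deg(v)-1&N+k-|F_2|
\end{array}
\]
Every entry is at most $N$; for $j_0$ this uses $|F_\ell|\ge g(F_\ell)=k$. So we have a solution of $S(T)$, and $\chi'_f(H_\Gamma)=T$.

If $g$ is an integral balanced $t$-factor, apply this construction to $g/t$ and multiply the solution by $t$. The result is an integral solution of $S(tT)$ for $tH_\Gamma$, so $\chi'(tH_\Gamma)=tT$.

Conversely, take an integral solution of $S(tT)$ for $tH_\Gamma$. By (\ref{s1}) we have $w=tk+r$. Then (\ref{s2}) gives $y(h)=w$ for $h\notin V$, and $y_{\hat vv}\ge w-t$ for $v\in V$. In particular $y_{\hat so}=w$, so $y_{\hat ss}=0$ by (\ref{s3}). Therefore
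\begin{equation}\label{g1}
w=y(s)=\sum_{u\in U}y_{\hat us}\le 2tk .
\end{equation}
For an edge $e=uv$ of $\Gamma$ put $g_e=y_{\hat eu}$. Using $y(h)=w$ and (\ref{s3}) in turn, we get
\begin{gather}
\sum_{e\ni u}g_e=w-y_{\hat uu}\ge y_{\hat us}\qquad u\in U,\label{g2}\\
g_e\le w-y_{\hat ee}=y_{\widehat{e'}e}\le w-y_{\widehat{e'}e'}=y_{\hat ve'}\qquad e=uv\in F,\label{g3}\\
\sum_{e\ni v}g_e\le\sum_{e\ni v}y_{\hat ve'}\le w-y_{\hat vv}\le t\qquad v\in V.\label{g4}
\end{gather}
For red $e$, the constraint (\ref{s8}) with $j=\hat e$ and $\ell=1$ reads
\[
tL-y_{\hat ee}-x_{\hat e1}\le t(N+k)-r .
\]
Thus $x_{\hat e1}\ge w-y_{\hat ee}\ge g_e$. For blue $e$ we get $x_{\widehat{e'}2}\ge w-y_{\widehat{e'}e'}\ge g_e$ in the same way. Hence $g(F_\ell)\le r$ for $\ell=1,2$ by (\ref{s5}). Together with (\ref{g1}) and (\ref{g2}) this yields
\[
w\le g(F)\le 2r=2w-2tk\le w .
\]
So equality holds throughout: $w=g(F)=2tk$ and $g(F_1)=g(F_2)=tk$. Consequently every $y_{\hat us}$ equals $t$, and (\ref{g2}) and (\ref{g4}) are equalities. Thus $g$ is an integral balanced $t$-factor.
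\end{proof}

Let $\Gamma$ be a $4$-cycle whose edges are alternately red and blue, and take $k=N=1$, so that $T=5$. The vector $g\equiv\frac12$ is a balanced $1$-factor, but the two perfect matchings have $0$ and $2$ red edges. By Lemma \ref{gadget},
\begin{equation}\label{five}
\chi'_f(H_\Gamma)=5<\chi'(H_\Gamma).
\end{equation}
This hypergraph has $14$ machines and, apart from the empty job $j_0$, it has $13$ jobs.

\section{The projection}\label{proj}

Let $d_j=a_{j1}+a_{j2}+\sum_hb_{jh}$ be the degree of job $j$. The constraints (\ref{s7}) and (\ref{s8}) bound $x_{j\ell}$ from below by
\[
\xi_{j\ell}=(z_{j\ell}+a_{j\ell}-\Delta_\ell+r)^+ .
\]

\begin{lemma}\label{projection}
A triple $(\mathbf y,r,w)$ extends to a solution of $S(T)$ if and only if it satisfies (\ref{s1})--(\ref{s4}) and, for $j\in\J$ and $\ell=1,2$,
\begin{align}
z_{j\ell}&\le\Delta_\ell-r,\label{p1}\\
d_j-y(j)&\le T-w,\label{p2}\\
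\textstyle\sum_j\xi_{j\ell}&\le r.\label{p3}
\end{align}
If such a triple is integral, an integral extension can be found in polynomial time.
\end{lemma}

\begin{proof}
In a solution of $S(T)$, the constraints (\ref{s7}) and (\ref{s8}) give (\ref{p1}). Adding (\ref{s6}) to both instances of (\ref{s8}) gives (\ref{p2}), since $T-w=\Delta_1+\Delta_2-r$. Finally, (\ref{s5}) and $x_{j\ell}\ge\xi_{j\ell}$ give (\ref{p3}).

Conversely, start with $x_{j\ell}=\xi_{j\ell}$. Then (\ref{s8}) holds, and (\ref{s7}) follows from (\ref{p1}). If $\xi_{j1}$ and $\xi_{j2}$ are both positive, their sum is $d_j-y(j)-(T-w)+r$, so (\ref{s6}) follows from (\ref{p2}). Otherwise (\ref{s6}) follows from (\ref{p3}).

Now raise the variables $x_{j\ell}$ one at a time, each as far as (\ref{s6}), (\ref{s7}) and $\sum_jx_{j\ell}\le r$ allow. This preserves (\ref{s8}) and integrality. Suppose that at the end $\sum_jx_{j\ell}<r$ for some $\ell$. Then each job has $x_{j\ell}=a_{j\ell}$ or $x_{j1}+x_{j2}=r$. The entries of $\mathbf x$ sum to less than $2r$, so the second case occurs at most once. Hence there is a job $i$ with $x_{j\ell}=a_{j\ell}$ for all $j\ne i$. But then
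\[
\sum_jx_{j\ell}\ge\Delta_\ell-a_{i\ell}+\xi_{i\ell}\ge r,
\]
a contradiction. So (\ref{s5}) holds.
\end{proof}

The system $Q$ in Section 10 of \cite{K} contains (\ref{p3}) with the positive parts omitted. The proof of Theorem 9 there lowers $x_{j\ell}$ towards $z_{j\ell}+a_{j\ell}-\Delta_\ell+r$, which may be negative. This is the step that fails. With the positive parts in place, the two inequalities (\ref{p3}) are side constraints on a network flow, and they can destroy integrality even when $r$ and $w$ are integers.

\section{A network with two budgets}\label{net}

From here to the end of Section \ref{toEM} we fix $H$ and $T=\lceil\chi'_f(H)\rceil$, and we regard $r$ as determined by $w$ through (\ref{s1}). Put
\[
s_{j\ell}=w-\sum_{h\in\G_{\ol}}y_{jh},\qquad
\theta_{j\ell}=T-\Delta_{\ol}-\sum_{h\in\G_{\ol}}b_{jh}.
\]
Since $\Delta_\ell-r=T-\Delta_{\ol}-w$, we have
\begin{equation}\label{n1}
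z_{j\ell}-(\Delta_\ell-r)=s_{j\ell}-\theta_{j\ell},\qquad
\xi_{j\ell}=(s_{j\ell}-\theta_{j\ell}+a_{j\ell})^+ .
\end{equation}
The network $\Net$ has a node for each machine, three nodes $j,j_1,j_2$ for each job $j$, and a root $\rho$. Its arcs are as follows.

\begin{center}
\begin{tabular}{l|l|l|l}
arc & flow & capacity & expresses\\ \hline
$h\to j_\ell$, for $h\in\G_{\ol}$ & $y_{jh}$ & $b_{jh}$ & (\ref{s4})\\
$h\to\rho$, for $h\in\G_\ell$ & $w-y(h)$ & $T-\Delta_\ell-b(h)$ & (\ref{s2})\\
$\rho\to j$ & $w-y(j)$ & $T-d_j$ & (\ref{s3}), (\ref{p2})\\
$j\to j_\ell$ & $s_{j\ell}$ & $\theta_{j\ell}$ & (\ref{p1})
\end{tabular}
\end{center}

The listed flows have net inflow $w\beta(v)$ at each node $v$, where
\[
\beta(h)=\beta(j)=-1,\qquad\beta(j_1)=\beta(j_2)=1,\qquad\beta(\rho)=m-n .
\]
A \emph{$w$-flow} is a vector $\varphi$ on the arcs with $0\le\varphi\le\cp$ and with these net inflows, where $\cp$ is the vector of capacities. The flows on the arcs $h\to j_\ell$ determine all the others, and $s_{j\ell}\ge0$ follows from (\ref{s3}) and (\ref{s4}). So the $w$-flows correspond exactly to the triples $(\mathbf y,r,w)$ that satisfy (\ref{s1})--(\ref{s4}), (\ref{p1}) and (\ref{p2}).

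Since $S(T)$ has a solution, the capacities are non-negative integers. They do not depend on $w$. The values of $\beta$ sum to zero, and $w\ge0$ whenever a $w$-flow exists.

To express (\ref{p3}), split each arc $j\to j_\ell$ into two parallel arcs: a \emph{marked} arc of capacity $\min\{a_{j\ell},\theta_{j\ell}\}$ and a plain arc of capacity $(\theta_{j\ell}-a_{j\ell})^+$. Let $A_\ell$ be the set of marked arcs with index $\ell$. By (\ref{n1}) the marked arc carries at least $\xi_{j\ell}-(a_{j\ell}-\theta_{j\ell})^+$, with equality if the plain arc is filled first. Define the integers
\[
c_\ell=\Delta_1+\Delta_2-T-\sum_j(a_{j\ell}-\theta_{j\ell})^+ .
\]
Then every $w$-flow satisfies
\begin{equation}\label{n2}
\sum_j\xi_{j\ell}-r\le\varphi(A_\ell)-(w+c_\ell)\qquad\ell=1,2,
\end{equation}
with equality if the plain arcs are filled first. Call a $w$-flow \emph{feasible} if it meets the two \emph{budgets}
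\[
\varphi(A_1)\le w+c_1,\qquad\varphi(A_2)\le w+c_2 .
\]
Lemmas \ref{sys} and \ref{projection} now give the following.

\begin{lemma}\label{flow}
A feasible $w$-flow exists for some real $w$. We have $\chi'(H)=T$ if and only if an integral feasible $w$-flow exists for some integer $w$. Such a flow gives a coloring with $T$ colors in polynomial time.
\end{lemma}

\section{The integrality of the smallest $w$}\label{small}

The next lemma gives a short proof of the first assertion of Theorem 1 in \cite{K}, namely that the optimal $r$ is integral. That assertion is correct. The counting of residues in our proof is the one behind the periodicity theorem of Fine and Wilf \cite{FW}.

\begin{lemma}\label{integral}
The smallest $w$ for which a feasible $w$-flow exists is an integer.
\end{lemma}

\begin{proof}
Denote this value by $w^*$, and assume $w^*>0$. Let $K$ be the set of points $(w,f_1,f_2)$ for which some $w$-flow has $\varphi(A_1)\le f_1$ and $\varphi(A_2)\le f_2$. It is a rational polyhedron. It contains the origin and a point with $w>0$, and it is closed under increasing $f_1$ and $f_2$. So it has dimension three.

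The line $(w,w+c_1,w+c_2)$ enters $K$ at $w=w^*$. Hence $K$ has a facet-defining inequality
\begin{equation}\label{facet}
\mu_1f_1+\mu_2f_2\ge Dw+\gamma
\end{equation}
that is tight on this line at $w^*$ and violated for $w<w^*$. Thus $\mu_1,\mu_2\ge0$, $D<\mu_1+\mu_2$, and
\begin{equation}\label{wstar}
(\mu_1+\mu_2-D)\,w^*=\gamma-\mu_1c_1-\mu_2c_2 .
\end{equation}
If $\mu_1=\mu_2=0$, then $\gamma=-Dw^*>0$ and the origin violates (\ref{facet}). So we may scale (\ref{facet}) to make $\mu_1$ and $\mu_2$ coprime integers. We show that $D$ and $\gamma$ are then integers and that $D\ge\mu_1+\mu_2-1$. The coefficient of $w^*$ in (\ref{wstar}) is then $1$, which proves the lemma.

Give the arcs in $A_\ell$ the cost $\kappa(e)=\mu_\ell$, and all other arcs the cost $0$. Take a point in the relative interior of the facet, and let $w$ be its first coordinate. This coordinate is not constant on the facet. So $w>0$, and for all $w'$ near $w$ the minimum cost of a $w'$-flow is $Dw'+\gamma$.

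The minimum cost $w$-flow problem has an integral optimal dual solution, that is, a potential $\pi$ on the nodes. We may assume $\min\pi=0$. For an arc $e=(v,v')$ write $\delta(e)=\pi(v')-\pi(v)$. Every minimum cost $w$-flow $\varphi$ satisfies
\begin{equation}\label{slack}
\varphi(e)>0\ \Rightarrow\ \delta(e)\ge\kappa(e),\qquad
\varphi(e)<\cp(e)\ \Rightarrow\ \delta(e)\le\kappa(e).
\end{equation}
The dual value
\[
w'\sum_v\beta(v)\pi(v)-\sum_e\cp(e)\,(\delta(e)-\kappa(e))^+
\]
is at most $Dw'+\gamma$ for $w'$ near $w$, with equality at $w'=w$. Both are affine functions of $w'$, so they coincide. Therefore $D$ and $\gamma$ are integers, and
\[
D=\sum_v\beta(v)\pi(v)=\sum_{i\ge1}\beta(W_i),\qquad\text{where }W_i=\{v:\pi(v)\ge i\}.
\]
By (\ref{slack}), a minimum cost $w$-flow sends nothing out of $W_i$. So the flow entering $W_i$ equals $w\beta(W_i)$. It follows that $\beta(W_i)\ge0$. It also follows that $\beta(W_i)\ge1$ if some minimum cost $w$-flow uses an arc with exactly one end in $W_i$. In particular $D\ge0$. This settles the case $\mu_1\mu_2=0$, where $\mu_1+\mu_2=1$.

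Let $\mu_1,\mu_2>0$. The facet contains two points with first coordinate $w$ and different $f_1$. They come from minimum cost $w$-flows $\varphi$ and $\varphi'$ with $\varphi(A_1)\ne\varphi'(A_1)$. The circulation $\varphi'-\varphi$ is a linear combination of signed incidence vectors of cycles in its support. So one of these cycles $C$, with signed incidence vector $\sigma$, has $\sigma(A_1)\ne0$.

On each arc of $C$ one of the two flows is positive and one is below capacity. So $\delta=\kappa$ on $C$ by (\ref{slack}). Summing around $C$ gives $\mu_1\sigma(A_1)+\mu_2\sigma(A_2)=0$. Hence $\sigma(A_1)=\lambda\mu_2$ and $\sigma(A_2)=-\lambda\mu_1$ for an integer $\lambda\ne0$.

Walk once around $C$ with a counter, adding $\sigma(e)$ at each arc of $A_1$ and subtracting $\sigma(e)$ at each arc of $A_2$. The counter moves from $0$ to $\lambda(\mu_1+\mu_2)$ in steps of at most one, so it visits every residue modulo $\mu_1+\mu_2$. Since $\mu_2\equiv-\mu_1$, the change in $\pi$ since the start is congruent to $\mu_1$ times the counter. As $\mu_1$ is coprime to $\mu_1+\mu_2$, the potential $\pi$ takes at least $\mu_1+\mu_2$ different values on $C$.

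Thus, for at least $\mu_1+\mu_2-1$ indices $i\ge1$, some arc of $C$ has exactly one end in $W_i$. This arc is used by $\varphi$ or $\varphi'$, so $\beta(W_i)\ge1$. Therefore $D\ge\mu_1+\mu_2-1$.
\end{proof}

\section{Rounding a flow with two budgets}\label{round}

We round by pushing flow along part of a cycle. This device was used for matchings by Yuster \cite{Y}, Grandoni and Zenklusen \cite{GZ}, and Aprile and Di Summa \cite{AD}. Here the imbalance that it creates is removed by lowering $w$ by one.

\begin{lemma}\label{rounding}
Let $w,f_1,f_2$ be integers such that some $w$-flow has $\varphi(A_1)\le f_1$ and $\varphi(A_2)\le f_2$. Then one can find in polynomial time
\begin{itemize}
\item[(i)] an integral $w$-flow $\varphi$ with $\varphi(A_1)\le f_1$ and $\varphi(A_2)\le f_2$, or
\item[(ii)] an integral $(w-1)$-flow $\varphi$ with $\varphi(A_1)\le f_1-1$ and $\varphi(A_2)\le f_2$.
\end{itemize}
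\end{lemma}

\begin{proof}
For $w=0$ the zero flow gives (i), so let $w\ge1$. Consider the polytope of $w$-flows with $\varphi(A_1)\le f_1$, and take a vertex $\varphi$ that minimizes $\varphi(A_2)$. If it is integral, we have (i).

Otherwise consider the arcs on which $\varphi$ is not integral. No node meets exactly one of them. The circulations supported on them form a space of dimension at most one. Indeed, a larger space would contain a non-zero circulation with sum zero on $A_1$, and $\varphi$ would not be a vertex. So these arcs form a single cycle $C$, with signed incidence vector $\sigma$. We can write $\varphi=\varphi^0+\lambda\sigma$, where $0<\lambda<1$ and where $\varphi^0$ and $\varphi^1=\varphi^0+\sigma$ are integral $w$-flows.

Suppose that neither $\varphi^0$ nor $\varphi^1$ gives (i). They cannot violate the same bound, since $\varphi$ meets both bounds. Reversing $C$ if necessary, we have $\varphi^1(A_1)>f_1$ and $\varphi^0(A_2)>f_2$. Put
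\[
p=f_1-\varphi^0(A_1),\qquad q=\varphi^0(A_2)-f_2,\qquad P=\sigma(A_1),\qquad Q=-\sigma(A_2).
\]
Then $\lambda P\le p<P$ and $0<q\le\lambda Q$. Hence $1\le p<P$, $1\le q<Q$ and $qP\le pQ$.

Walk around $C$ periodically in both directions of time. Let $X(\tau)$ and $Y(\tau)$, for $\tau\in\mathbb Z$, be the running sums of $\sigma$ over $A_1$ and over $A_2$. One turn adds $P$ to $X$ and $-Q$ to $Y$, and one step changes $X-Y$ by at most one. For each integer $i$ let $\tau_i$ be the first time at which $X-Y\ge i$. Then $X-Y=i$ at time $\tau_i$, the sequence $\tau_i$ is strictly increasing, and $\tau_{i+P+Q}=\tau_i+|C|$.

Put $\nu=p+q-1$. Since $1\le\nu<P+Q$, the walk from time $\tau_i$ to time $\tau_{i+\nu}$ is a path in $C$. We have
\[
\sum_{i=1}^{P+Q}\bigl(X(\tau_{i+\nu})-X(\tau_i)\bigr)=\nu P<(p+q)P\le p(P+Q).
\]
So along one of these paths $X$ changes by at most $p-1$. Along the same path $Y$ changes by at most $p-1-\nu=-q$. Let $\psi$ agree with $\varphi^1$ on this path and with $\varphi^0$ elsewhere. Then $\psi$ is integral, $0\le\psi\le\cp$, and
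\[
\psi(A_1)\le f_1-1,\qquad\psi(A_2)\le f_2 .
\]

It remains to find an integral $(w-1)$-flow that is at most $\psi$ on every arc. By Gale's theorem \cite{G}, one exists if for every node set $W$ the arcs entering $W$ have total $\psi$-value at least $(w-1)\beta(W)$. This is clear when $\beta(W)\le0$. The net inflows of $\psi$ differ from $w\beta$ only at the two ends of the path, by $+1$ and $-1$. So when $\beta(W)\ge1$, the entering arcs have total $\psi$-value at least
\[
w\beta(W)-1\ge(w-1)\beta(W).
\]
A maximum flow computation now gives (ii).
\end{proof}

\section{The reduction to Exact Matching}\label{toEM}

The capacities in $\Net$ may be exponentially large. We first shrink them by a proximity argument, as is usual for nearly totally unimodular systems; see for instance \cite{AFJ}. We then apply a standard passage from flows to exact matchings; compare \cite{PY,CGM}.

We use the following case of a theorem of Cook, Gerards, Schrijver and Tardos \cite{CGST}; see also \cite[Theorem 17.2]{Sch}. Let a system of linear inequalities in $d$ variables have an integral coefficient matrix whose subdeterminants are at most $\Lambda$ in absolute value. If the system has an integral solution, then every real solution is within $\ell_\infty$-distance $d\Lambda$ of an integral solution.

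\begin{lemma}\label{reduce}
From $H$ one can construct in polynomial time a list of instances of bipartite Exact Matching such that $\chi'(H)=T$ if and only if at least one of them has a solution. Any such solution gives a coloring with $T$ colors in polynomial time.
\end{lemma}

\begin{proof}
Write the conditions for a feasible $w$-flow as inequalities in the variables $(\varphi,w)$, and let $d$ be the number of variables. The matrix becomes totally unimodular when the two budget rows and the column of $w$ are deleted. The budget rows have entries in $\{0,\pm1\}$. Outside these rows, the column of $w$ has $\ell_1$-norm $2\|\beta\|_1$. Expanding a subdeterminant along these rows and this column bounds it by $\Lambda=2d^2\|\beta\|_1$, which is polynomial in $m+n$.

Compute a real solution. By Lemma \ref{flow} and the theorem above, it suffices to look for an integral solution within distance $d\Lambda$ of it. This leaves polynomially many values of $w$. It also confines each $\varphi(e)$ to an interval of integers $[l_e,l'_e]\subseteq[0,\cp(e)]$ with $l'_e-l_e\le2d\Lambda$.

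Subtract $l_e$ from $\varphi(e)$, and replace $e$ by $l'_e-l_e$ parallel \emph{unit arcs}. Let $B-1$ be the total number of unit arcs. Enumerate the values of $w$, and the integers $0\le k_1,k_2<B$ with
\[
k_\ell+\sum_{e\in A_\ell}l_e\le w+c_\ell\qquad\ell=1,2 .
\]
For each choice we must select a set of unit arcs that has a prescribed net inflow $\eta(v)$ at every node $v$ and contains exactly $k_\ell$ arcs coming from $A_\ell$. The numbers $\eta(v)$ are integers with sum zero.

Let $\operatorname{out}(v)$ be the number of unit arcs leaving $v$. If $\eta(v)+\operatorname{out}(v)<0$ for some $v$, there is no such set, and we discard the choice. Otherwise form a bipartite graph with the unit arcs on one side and $\eta(v)+\operatorname{out}(v)$ copies of each node $v$ on the other. Both sides have $B-1$ vertices. Join every unit arc to all copies of its two ends.

Assign each selected arc to its head and each other arc to its tail. The number of arcs assigned to $v$ is then $\operatorname{out}(v)$ plus the net inflow of the selection at $v$. So the selections with net inflows $\eta$ are exactly those that arise from perfect matchings.

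Give the edges that join a unit arc to copies of its head the weight $1$ if the arc comes from $A_1$, and the weight $B$ if it comes from $A_2$. All other edges have weight $0$. We are looking for a perfect matching of weight exactly $k_1+Bk_2$. Finally, replace each edge of weight $\omega>0$ by a path with $2\omega-1$ edges, and color the first, third, and all further odd-numbered edges of this path red. Color all remaining edges blue. The new graph is bipartite and of polynomial size. Its perfect matchings correspond to those of the old graph, with the number of red edges equal to the weight.
\end{proof}

\section{The proofs of the theorems}\label{end}

\begin{proof}[Proof of Theorem \ref{one}]
Let $T=\lceil\chi'_f(H)\rceil$, and compute by linear programming the smallest value $w^*$ that admits a feasible flow. It is an integer by Lemma \ref{integral}. Apply Lemma \ref{rounding} with $w=w^*$ and $f_\ell=w^*+c_\ell$. In case (i), Lemma \ref{flow} colors all of $H$.

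In case (ii) we get an integral triple $(\mathbf y,r,w)$, now with $w=w^*-1$, that satisfies (\ref{s1})--(\ref{s4}), (\ref{p1}) and (\ref{p2}). By (\ref{n2}),
\[
\sum_j\xi_{j1}\le r,\qquad\sum_j\xi_{j2}\le r+1 .
\]
In particular $r\ge0$. If $\sum_j\xi_{j2}\le r$, then Lemmas \ref{projection} and \ref{sys} color all of $H$.

Otherwise choose a job $i$ with $\xi_{i2}\ge1$. Then $a_{i2}\ge1$ by (\ref{p1}). Let $H^\circ$ be obtained from $H$ by deleting one copy of $\{i\}\cup\G_2$ and adding a new job $i^\circ$ whose only edge or hyperedge is one copy of $\{i^\circ\}\cup\G_2$. The numbers $\Delta_1$ and $\Delta_2$ are unchanged.

We check the conditions of Lemma \ref{projection} for $H^\circ$ and the same triple, extended by zeros. The constraints (\ref{s1})--(\ref{s4}) still hold, and so do (\ref{p1}) and (\ref{p2}) for the old jobs. The value $\xi_{i2}$ has dropped by one. Since $H$ has a $w^*$-flow, (\ref{p1}) at $w^*$ gives $r+1\le\Delta_\ell$ for $\ell=1,2$. So the new job satisfies (\ref{p1}) and has $\xi_{i^\circ1}=\xi_{i^\circ2}=0$. It satisfies (\ref{p2}) because $T-w=\Delta_1+\Delta_2-r\ge1$. Thus (\ref{p3}) holds as well.

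Lemmas \ref{projection} and \ref{sys} color $H^\circ$ with $T$ colors in polynomial time. Removing $i^\circ$ leaves a coloring of $H$ without one copy of $\{i\}\cup\G_2$. One more color suffices for that copy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{false}]
The hypergraph in (\ref{five}) has $\chi'_f=5$, and it has $\chi'=6$ by Theorem \ref{one}.

Next suppose that $\chi'(H)>T=\lceil\chi'_f(H)\rceil$. We show that $T\ge5$. Take the smallest $w$ that admits a feasible flow, which is an integer by Lemma \ref{integral}, and put
\[
f_\ell=w+c_\ell=r-\sum_j(a_{j\ell}-\theta_{j\ell})^+\ge0 .
\]
If $f_\ell=0$, the budget on $A_\ell$ amounts to deleting these arcs. If $f_\ell\ge\cp(A_\ell)$, it is void. In either case only one budget remains, and an integral minimum cost flow meets it, contrary to Lemma \ref{flow}. Hence $1\le f_\ell\le\cp(A_\ell)-1$ for $\ell=1,2$.

It follows that $r\ge1$. Since $\cp(A_\ell)=\Delta_\ell-\sum_j(a_{j\ell}-\theta_{j\ell})^+$, we also get $\Delta_\ell-r=\cp(A_\ell)-f_\ell\ge1$. The zero flow is an integral $0$-flow, so it is not feasible. Thus $c_\ell\le-1$ for some $\ell$, and $w=f_\ell-c_\ell\ge2$. Therefore
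\[
T=(\Delta_1-r)+r+(\Delta_2-r)+w\ge5 .
\]

Finally, for $q\ge2$ let $\Gamma$ consist of a cycle of length $2q$ with alternately red and blue edges, together with $q-2$ isolated red edges. Here $k=q-1$. A non-negative vector that sums to $t$ at every vertex takes the value $t$ on the isolated edges, a common value $\lambda$ on the red edges of the cycle, and $t-\lambda$ on the blue ones. It is balanced exactly when $(q-2)t+q\lambda=(q-1)t$, that is, when $\lambda=t/q$. By Lemma \ref{gadget}, $\chi'_f(H_\Gamma)$ is an integer, and $\chi'(tH_\Gamma)=\chi'_f(tH_\Gamma)$ if and only if $q$ divides $t$. In the other cases the difference is one by Theorem \ref{one}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}]
Take an instance of bipartite Exact Matching with target $k'$. We may assume that both sides have $k\ge1$ vertices, that no vertex is isolated, and that $0\le k'\le k$, since otherwise the answer is immediate. Add $k-k'$ isolated red edges and $k'$ isolated blue edges. The resulting graph $\Gamma$ has sides of size $2k$. It has an integral balanced $1$-factor if and only if the given instance has a solution.

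Test by linear programming whether $\Gamma$ has a real balanced $1$-factor. If it has none, the answer is no. Otherwise construct $H_\Gamma$ with $N=|F|$. Its multiplicities are polynomially bounded. By Lemma \ref{gadget}, $\chi'_f(H_\Gamma)$ is an integer, and it equals $\chi'(H_\Gamma)$ if and only if the given instance has a solution.

The reverse reduction is Lemma \ref{reduce}. If an instance on its list has a solution, we find one by deleting edges one at a time while the answer stays yes. This gives a coloring with $\lceil\chi'_f(H)\rceil$ colors. If no instance has a solution, the coloring with one more color from Theorem \ref{one} is optimal. Membership in RP follows by running the one-sided randomized algorithm of \cite{MVV} on each instance of the list.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} Aprile, M. and Di Summa, M., ``The red-blue-yellow matching problem,'' arXiv:2603.18754, 2026.

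\bibitem{AFJ} Aprile, M., Fiorini, S., Joret, G., Kober, S., Seweryn, M.T., Weltge, S. and Yuditsky, Y., ``Integer programs with nearly totally unimodular matrices: the cographic case,'' arXiv:2407.09477, 2024.

\bibitem{ADW} Asratian, A.S. and de Werra, D., ``A generalized class-teacher model for some timetabling problems,'' \textit{European Journal of Operational Research}, 2002, \textbf{143}, 531--542.

\bibitem{CGM} Camerini, P.M., Galbiati, G. and Maffioli, F., ``Random pseudo-polynomial algorithms for exact matroid problems,'' \textit{Journal of Algorithms}, 1992, \textbf{13}, 258--273.

\bibitem{CGST} Cook, W., Gerards, A.M.H., Schrijver, A. and Tardos, \'E., ``Sensitivity theorems in integer linear programming,'' \textit{Mathematical Programming}, 1986, \textbf{34}, 251--264.

\bibitem{DWAD} de Werra, D., Asratian, A.S. and Durand, S., ``Complexity of some special types of timetabling problems,'' \textit{Journal of Scheduling}, 2002, \textbf{5}, 171--183.

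\bibitem{DWKK} de Werra, D., Kis, T. and Kubiak, W., ``Preemptive open shop scheduling with multiprocessors: polynomial cases and applications,'' \textit{Journal of Scheduling}, 2008, \textbf{11}, 75--83.

\bibitem{Du} Du, Y., ``Bipartite Exact Matching in P,'' arXiv:2604.01571, 2026.

\bibitem{FW} Fine, N.J. and Wilf, H.S., ``Uniqueness theorems for periodic functions,'' \textit{Proceedings of the American Mathematical Society}, 1965, \textbf{16}, 109--114.

\bibitem{G} Gale, D., ``A theorem on flows in networks,'' \textit{Pacific Journal of Mathematics}, 1957, \textbf{7}, 1073--1082.

\bibitem{GS} Gonzalez, T. and Sahni, S., ``Open shop scheduling to minimize finish time,'' \textit{Journal of the ACM}, 1976, \textbf{23}, 665--679.

\bibitem{GZ} Grandoni, F. and Zenklusen, R., ``Approximation schemes for multi-budgeted independence systems,'' \textit{Proceedings of ESA 2010}, 536--548.

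\bibitem{KDWK} Kis, T., de Werra, D. and Kubiak, W., ``A projective algorithm for preemptive open shop scheduling with two multiprocessor groups,'' \textit{Operations Research Letters}, 2010, \textbf{38}, 129--132.

\bibitem{K} Kubiak, W., ``On a conjecture for a hypergraph edge coloring problem,'' arXiv:2006.06393, 2020. Section and theorem numbers refer to this version.

\bibitem{MVV} Mulmuley, K., Vazirani, U.V. and Vazirani, V.V., ``Matching is as easy as matrix inversion,'' \textit{Combinatorica}, 1987, \textbf{7}, 105--113.

\bibitem{PY} Papadimitriou, C.H. and Yannakakis, M., ``The complexity of restricted spanning tree problems,'' \textit{Journal of the ACM}, 1982, \textbf{29}, 285--309.

\bibitem{Sch} Schrijver, A., \textit{Theory of Linear and Integer Programming}, John Wiley \& Sons, 1986.

\bibitem{Y} Yuster, R., ``Almost exact matchings,'' \textit{Algorithmica}, 2012, \textbf{63}, 39--50.

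\end{thebibliography}
\end{document}
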